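\documentclass{article}
\usepackage{amsmath,amssymb,latexsym}

\newenvironment{pf}{\par\noindent{\bf Proof:}}{\hfill$\Box$\par\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{\bf PushPush is PSPACE-complete on 35 Rows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In PushPush, a robot tries to reach a goal cell among unit square blocks. It
pushes one block at a time, and a pushed block slides until it meets an
obstacle. The puzzle is known to be PSPACE-complete when both dimensions of the
board are unbounded. We prove that it is PSPACE-complete on rectangular boards
with $35$ rows and no fixed blocks. Our reduction, from the intersection of $k$
finite automata, leaves at most $10k+8$ blocks outside $2\times2$ clusters.
With the number $\ell$ of such blocks as parameter, the puzzle is therefore
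XNL-complete on the same boards. Under the Exponential Time Hypothesis it has
no $f(\ell)N^{o(\ell)}$-time algorithm, where $N$ is the area of the board.
With at most three rows the puzzle is in NP.
\end{abstract}

\section{Introduction}
Pushing-block puzzles are a simple model of motion planning among movable
obstacles. PushPush is the frictionless version: the robot can start a block
moving but cannot stop it. It was proved NP-hard in 3D by O'Rourke and the
Smith Problem Solving Group~\cite{os99}, and in 2D by Demaine, Demaine and
O'Rourke~\cite{ddo00}.

Much of the work on these puzzles has aimed at raising NP-hardness to
PSPACE-completeness. This was done for Sokoban in~\cite{cul98}, and recently
for Push-1 (see~\cite{mit25}). For PushPush it was done by Demaine, Hoffmann
and Holzer~\cite{dhh04}, whose theorem is the closest predecessor of ours.

Here we ask how much room, and how many moving parts, this hardness needs. Both
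questions have been studied for other puzzles. Van der Zanden~\cite{vdz15}
showed that Rush Hour is PSPACE-complete when one dimension is bounded by some
constant, and suggested that the same is likely for puzzles such as Sokoban.
Hesterberg and Kopinsky~\cite{hk17} showed that Ricochet Robots is W[SAT]-hard
in the number of robots. We know of no published result of either kind for
PushPush.

We obtain both from one reduction. PushPush is PSPACE-complete on boards with
$35$ rows. On the same boards it is XNL-complete in the number of blocks that
are not frozen in $2\times2$ clusters. A reduction that stores each bit in its
own gadget cannot give the second statement, because a single block has to
remember logarithmically many bits. Accordingly, our construction has no doors
for the robot, apart from one lock at the goal. The robot roams freely and
drives a few blocks around long closed tracks. We do not claim that $35$ is
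optimal. Unless $\mathrm{NP}=\mathrm{PSPACE}$, it cannot be lowered to three.

From~\cite{os99,ddo00} we borrow walls made of $2\times2$ clusters, and the use
of one block as a key that cuts short the slide of another. Two further ideas
have precedents elsewhere. Our blocks depend on one another acyclically, as do
the variables in the PSPACE-hard planning problems of~\cite{jjl14}. We also
control an unreliable computation by creating a large budget and checking it
afterwards, as is done for lossy counter machines~\cite{sch10}. No result of
these last two papers is needed below.

\section{Problem Classification}
A {\em board\/} is a rectangle of $N$ cells, each free or holding a block, with
a start $s$ and a goal $t$. It is given cell by cell. Cells outside the
rectangle are impassable. The robot walks between free cells that share a side.
It may push an adjacent block if the cell beyond that block is free, and the
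block then slides as far as it can. The question is whether the robot can reach
$t$. No block is fixed to the board.

Call a block {\em frozen\/} if it initially lies in a $2\times2$ square, each
cell of which holds a block or is outside the board. No block of such a square
can be the first to move, so none ever moves. All other blocks are {\em loose}.
We classify boards by two quantities:
\begin{enumerate}
\item the number of rows;
\item the number $\ell$ of loose blocks.
\end{enumerate}
The puzzle in~\cite{ddo00} is played on the unbounded lattice. Our boards
transfer to that setting by adding a frame two blocks thick, which gives $39$
rows and the same $\ell$.

A position is described by $O((\ell+1)\log N)$ bits. So exhaustive search takes
time $N^{\ell+O(1)}$, and PushPush is in PSPACE. With parameter $\ell$ it is
also in XNL, the class of parameterized problems solvable in nondeterministic
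space $f(\ell)\log N$ for a computable $f$.

We reduce from {\em DFA Intersection\/}: do $k$ given deterministic finite
automata accept a common word? This problem is PSPACE-complete~\cite{koz77},
and with parameter $k$ it is XNL-complete~\cite{weh16}.

\section{Elementary Gadgets}
We fill a board of $35$ rows with blocks and carve corridors out of it. The
blocks left standing are the {\em walls}. We then place at most $\ell_0$
further blocks in the corridors; eventually $\ell_0=10k+8$. Rows are numbered
upward, and {\em lane\/} $i$ is row $4i-2$, for $1\le i\le 9$. A block is
{\em stuck\/} if it can never move again.

\subsection{Tracks}
A {\em wire\/} is a directed horizontal corridor in a lane, and a
{\em shaft\/} is a directed vertical corridor from one lane to another. Both
have width one. A {\em track\/} is a strongly connected network of wires and
shafts with three kinds of {\em junctions\/}:
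\begin{enumerate}
\item At a {\em corner}, a wire ends and a shaft begins, or vice versa.
\item At a {\em fork}, a wire ends and two shafts begin, one up and one down.
\item At a {\em merge}, a shaft ends at an interior cell of a wire.
\end{enumerate}
If a corner $y$ is entered in direction $u$ and left in direction $v$, we also
carve the cells $y-v$ and $y-v-u$. This {\em chamber\/} lets the robot get
behind a block at $y$. We say that a wire {\em drops\/} or {\em rises\/} to a
lane when it ends in a shaft leading to a wire in that lane. Wires run to the
right unless stated otherwise.

Each track starts with one block, its {\em runner}, on a junction. All our
drawings obey two rules, which refer to the stations defined next.
\begin{enumerate}
\item[(D1)] A shaft may cross a wire of its own track. Different tracks meet
only at stations.
\item[(D2)] Any two shafts are at least $\ell_0+10$ columns apart, except the
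two shafts of a fork and the two neighboring shafts of a station.
\end{enumerate}

\subsection{Station Gadget}
A {\em station\/} joins two tracks, the {\em observer\/} and the {\em poser\/};
see Fig.~\ref{fig:station}. The observer comes down a shaft to the
{\em entry\/} $e$, runs right to the {\em exit\/} $x$, and leaves upward. The
poser comes up a shaft to the {\em post\/} $p$, immediately right of $x$, and
leaves to the right along a wire without merges. The cells $e$, $x$ and $p$ are
corners with the usual chambers.

\begin{figure}[htbp]
\centering
\begin{minipage}{0.62\textwidth}
\begin{verbatim}
            ###..###################
observer -> .....######............. ->
            ####.######..###########
            ####.#######.###########
            ###..#######.#####..####
            ###.e.......xp......####
            ###########...#####.####
            #############.#####.####
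            #############.####..####
   poser -> ..............####...... ->
            ############..##########
\end{verbatim}
\end{minipage}
\caption{Station gadget, with the wires shortened. Walls are {\tt\#}; all other
cells shown are free. The shafts may span more lanes.}
\label{fig:station}
\end{figure}

A block pushed right from $e$ stops at $x$ only if a block is on $p$. We call
such a move an {\em observation}.

\begin{lemma}\label{lem:walls}
In a drawing that obeys {\rm(D1)} and {\rm(D2)}, all walls are frozen.
\end{lemma}
\begin{pf}
By (D2), it suffices to look near one shaft, one fork, or the neighboring
shafts of one station. There, each band of three rows between consecutive lanes
is cut by at most one shaft. The chambers of an upward shaft protrude below
their lanes, and those of a downward shaft protrude above. So chambers touch at
most one outer row of the band. The other two rows form $2\times2$ clusters on
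both sides of the shaft, and the remaining walls of the third row form clusters
with the middle row. Walls in a lane form clusters with a neighboring row.
Walls in rows $1$ and $35$ form clusters with the outside.
\end{pf}

\begin{lemma}\label{lem:access}
Suppose that stations connect all the tracks, and that every runner is on a
junction of its own track. Then the robot can walk to every free cell of every
track.
\end{lemma}
\begin{pf}
Regard a track as a graph on its junctions. Every edge lies on a cycle and all
degrees are at most three, so there is no cut vertex. Hence the runner does not
disconnect the track. Each chamber is joined to the corridor entering its
corner. At a station, the three free cells just below the lane join the
observer's wire to the poser's shaft without using a junction.
\end{pf}

So the robot can advance the runners in any order it likes, provided it moves
an observer off $x$ before pushing the poser off $p$.

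The robot can also misuse a station. If $p$ is empty, it can push the
observer's runner into the poser's track. Several blocks may collect there, and
we make no attempt to control what they do. We show only that they cannot help
in the track they left.

The {\em territory\/} of a track is the set of cells carved for it. At a
station, we assign $x$ to the observer and the three free cells just below the
lane to the poser. A runner is {\em on course\/} as long as each of its moves
has gone forward to the end of a wire or shaft of its track. A track is
{\em sealed\/} as long as no block has entered its territory from the territory
of one of its observers. It is {\em sound\/} as long as it is sealed and its
runner is on course. By definition, a track that is sound at some time was
sound at all earlier times.

\begin{lemma}\label{lem:sealed}
While a track is sealed, the following hold.
\begin{enumerate}
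\item[(a)] A block that enters its territory becomes stuck at once, and not on
a post.
\item[(b)] A push that takes its runner off course either removes the runner
from the territory or leaves it stuck, and not on a post.
\end{enumerate}
\end{lemma}
\begin{pf}
We use induction on the pushes, with the following additional claim. At each
station where the track is the observer, the blocks that have entered belong to
a {\em pile}: a contiguous row of stuck blocks that starts at $e$ or at the
chamber cell left of $e$, and extends to the right. A pile has at most $\ell_0$
blocks, so by (D2) it ends well before $x$.

(a) The block must come from a poser's territory, at a station. It cannot come
up from the two chamber cells below the lane, since there are walls beneath
them. So it slides left through $x$. It stops at the far end of the wire, or
against the pile, or against the runner at $e$. The result is a row of blocks
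with walls beneath, each touching a wall or another block of the row on one
side. None of them can be the first to move, so this row is a pile.

(b) By induction, the only other blocks in the territory are in piles. Suppose
first that the runner is on a junction other than an exit or a post. There is a
wall ahead of it in the direction of its arrival, so it can move only along the
other axis.

A backward push, from a corner or a merge, sends it to the chamber cell $y-v$
of a corner $y$. That cell has walls at $y-2v$ and $y-v+u$, so the runner is
stuck. A forward push keeps it on course, with two exceptions. From an entry,
it may pass an empty post and leave the territory. Coming down to an entry that
a pile occupies, it stops one cell early, with a stuck block below and a wall
to its right, and is stuck.

From an exit, the upward push is on course. Pushes down or right leave the
territory, and a push left makes the runner part of a pile. From a post, the
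push right is on course and the push left leaves the territory. The wall above
the post prevents vertical pushes.
\end{pf}

\begin{lemma}\label{lem:genuine}
Suppose that a track $X$ is observed at a time when all its observers are
sound. Then $X$ is sound at that time, and the block observed is its runner.
\end{lemma}
\begin{pf}
By Lemma~\ref{lem:sealed}(a), no block has ever left the territory of a sound
track. So $X$ is sealed. By Lemma~\ref{lem:sealed} applied to $X$, the only
block that can be on one of its posts is its runner, still on course.
\end{pf}

\subsection{Lock Gadget}
The goal lies in the {\em lock\/} of Fig.~\ref{fig:lock}, which contains five
blocks $A,\dots,E$. Its walls are all in $2\times2$ clusters. The lock has to
work even though the robot can walk in through the entrance without a key.

\begin{figure}[htbp]
\centering
\begin{minipage}{0.5\textwidth}
\begin{verbatim}
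            ###################
            ###################
            ##...............##
            ##.#############.##
            ##.#############.##
            ##.####.......##.##
            ##.####.#####.##.##
            ##.####.#####.##.##
            ##ED...A.*..BC##.##
            ##.t##.##.##..##.##
            ######.##.##.###.##
            ######.##.##.###.##
entrance -> ..........##.....##
            ########..#########
            ###################
            ###################
\end{verbatim}
\end{minipage}
\caption{Lock gadget. The cells {\tt *} and {\tt t} are free.}
\label{fig:lock}
\end{figure}

\begin{lemma}\label{lem:lock}
If a block is pushed into an untouched lock through its entrance, the robot can
reach $t$. As long as no block has been pushed in, the robot cannot reach $t$,
and no block leaves the lock.
\end{lemma}
\begin{pf}
The robot pushes the new block up to {\tt *}, walks round to the left of $A$,
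and pushes $A$ against it. It follows the inner corridor and pushes $C$ down
and $B$ left. It then follows the outer corridor, pushes $E$ down and $D$
right, and steps onto $t$.

Without a new block, only $A$ can be pushed at first. If $A$ goes right, then
$A$ and $B$ are stuck. The robot can next move only $C$, downward, and $C$ is
then stuck and bars the outer corridor. So $D$ and $E$ never move. If $A$ goes
left, then $A$ and $D$ are stuck. The remaining approach to $t$ is the cell
below $E$. But $E$ can move only into that cell, where it is stuck. In both
cases no block leaves the lock.
\end{pf}

\section{Relay Component}
A {\em relay\/} is a track that reads words from its predecessor and shows
letters to its successor. The alphabet is $\{a,b,c\}$. The {\em program\/} of a
relay is a sequence of lists of words. In one {\em lap}, the runner reads one
word of its choice from each list in turn, making one observation per letter.
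After each lap it makes a {\em pass\/} along one of three parallel
{\em lines}, labeled $a$, $b$ and $c$, and returns to its start. To read a
letter is to observe the predecessor on the line with that label.

\paragraph{Reading half.}
The runner starts at the beginning of a wire in lane~8. Each list
$w_1,\dots,w_q$ is drawn as follows, from left to right.
\begin{enumerate}
\item The wire in lane~8 drops to lane~7.
\item For $j<q$, the wire in lane~7 drops to lane~6 and then forks. The upper
branch starts a new wire in lane~7, which bypasses $w_j$. The lower branch
leads to the first entry of $w_j$. For $j=q$, the wire in lane~7 drops directly
to that entry.
\item The word $w_j$ has one station in lane~5 for each of its letters.
Consecutive stations are joined by wires in lane~6. All of them come before the
drop for $w_{j+1}$.
\item The last exit shaft of $w_j$ goes up to lane~8. For $j=1$ it starts a new
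wire there, and for $j>1$ it merges into that wire.
\end{enumerate}

\paragraph{Showing half.}
After the last list, the wire in lane~8 drops to lane~3. We call this shaft the
{\em descent}. The wire in lane~3 forks to lanes 2 and~4, the wire in lane~4
forks to lanes 3 and~5, and the wire in lane~5 drops to lane~4. The wires now
in lanes 2, 3 and~4 begin the lines $a$, $b$ and $c$. At each station that
reads its letter, a line rises to the post in lane~5 and then drops back. At
the right end, the three lines drop one after another into a single leftward
wire in lane~1. This wire runs back to a column between the descent and the
first fork. There it rises to lane~9, runs left, and drops to the start.

\medskip
The reading half of a relay is placed above the lines of its predecessor, and
its descent comes after the predecessor's right end. Where the two overlap, the
predecessor uses lanes 1--4 and the relay uses lanes 6--9. Lane~5 holds only
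the stations. So (D1) holds.

A runner that has begun $\lambda$ passes has completed at least $\lambda$ laps.
We need two simple programs, for an even number $M$ chosen later. A
{\em multiplier\/} has one list, consisting of $M$ copies of the word $aa$. A
{\em divider\/} has one list, consisting of the single word $(ab)^{M/2}$.

\begin{lemma}\label{lem:count}
Suppose that a relay and its predecessor are sound when the relay completes its
$\lambda$-th lap. Then the predecessor has begun at least $\lambda/M$ passes if
the relay is a multiplier, and at least $M\lambda$ passes if it is a divider.

Conversely, a multiplier can make $M$ laps during one pass along line $a$. A
divider can make one lap during $M$ passes that alternate $a,b,\dots,a,b$.
\end{lemma}
\begin{pf}
During each lap of a multiplier, the predecessor travels from the first to the
second post of one copy of $aa$. A pass contains at most $M$ such trips. A
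divider's observations alternate between two lines, so they belong to different
passes.

For the converse, the multiplier uses its $j$-th copy in its $j$-th lap, and
the divider reads one letter per pass. The predecessor waits on each post as
long as necessary.
\end{pf}

\section{Comparator Component}
Numbers will be written in unary. Fix integers $m$ and $K$. For $1\le z<m$,
the {\em field\/} with value $z$ is the word
\[
F(z)=(ab)^z\,c\,(ab)^{m-z}.
\]
It has length $2m+1$, begins with $a$ and ends with $b$. In a concatenation of
fields, neighboring letters always differ. For $0\le r<r'<K$, put
\[
W_{r,r'}=(ca)^r\;c\,(ab)^{(r'-r)m}\,c\;(ac)^{K-1-r'}.
\]

\begin{lemma}\label{lem:compare}
$W_{r,r'}$ is a subsequence of $F(z_0)\cdots F(z_{K-1})$ if and only if
$z_r\le z_{r'}$.
\end{lemma}
\begin{pf}
Number the $c$'s of the long word from $0$ to $K-1$. The text between numbers
$r$ and $r'$ is $(ab)^{(r'-r)m+z_{r'}-z_r}$. In $W_{r,r'}$, the factor
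$(ab)^{(r'-r)m}$ has $r+1$ letters $c$ before it and $K-r'$ after it. So any
embedding places this factor within that text, which forces $z_r\le z_{r'}$.

Conversely, if $z_r\le z_{r'}$, the factor fits there. The rest of $W_{r,r'}$
fits because there is an $a$ between any two $c$'s.
\end{pf}

A {\em comparator\/} is a track consisting of one cycle. It sits between a
relay $X$ and its successor $Y$. It reads the word $W_{r,r'}$ from $X$, and
then visits two posts at which $Y$ observes it.

We draw it under a stretch of the lane-8 wire of $Y$, just before one of $Y$'s
lists. There lanes 5--7 are unused.
\begin{enumerate}
\item The comparator runs right in lane~6, dropping to one station in lane~5
for each letter of $W_{r,r'}$.
\item It then rises twice from lane~6 to a post in lane~7, dropping back each
time. The relay $Y$ goes through both of these stations, from lane~8 and back
to lane~8. We call this an {\em inspection}.
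\item It drops to lane~5 and runs left beneath these two stations. Before
reaching the stations of step~1 it rises to lane~7, continues left, and drops
to the beginning of its first wire.
\end{enumerate}
Its only crossing is with itself. Different comparators occupy disjoint ranges
of columns, so (D1) still holds. The runner starts on the first of the two
posts.

Every lap of $Y$ includes an inspection. Between two inspections, a sound
comparator must get from its second post back to its first, so it must read all
of $W_{r,r'}$.

\section{Complete Reduction}
\subsection{From Automata to Walks}
Let ${\cal A}_1,\dots,{\cal A}_k$ be complete deterministic automata over a
nonempty alphabet $\Sigma$, each with at most $n\ge2$ states. We first remove
the need for initial and final conditions. Given edge-labeled digraphs
$G_1,\dots,G_k$, call a word {\em common\/} if it labels a walk in each of
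them, starting anywhere.

\begin{lemma}\label{lem:walks}
One can construct digraphs $G_1,\dots,G_k$, each with at most $n^2$ vertices
and with $k|\Sigma|+1$ possible labels, such that the following holds. If some
word is accepted by all the automata, there is an infinite common word.
Otherwise there is no common word of length $2n^k$.
\end{lemma}
\begin{pf}
The vertices of $G_i$ are the pairs $(q,d)$, where $q$ is a state of
${\cal A}_i$ and $0\le d<n$. The labels are $\$$ and the pairs $(\sigma,j)$
with $\sigma\in\Sigma$ and $1\le j\le k$.

An edge labeled $(\sigma,j)$ applies $\sigma$ to $q$. It sets $d$ to $0$ if
$i<j$, keeps $d$ if $i>j$, and increases $d$ by one if $i=j$. In the last case
the edge exists only for $d<n-1$. An edge labeled $\$$ leads from each $(q,d)$
with $q$ accepting to the initial state with digit $0$.

The digits $d_i$ of the $k$ graphs form a counter $\sum_i d_in^{i-1}<n^k$,
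which increases with every label other than $\$$. So a common word of length
$2n^k$ contains two $\$$'s. The labels between two consecutive $\$$'s spell a
word accepted by all the automata.

Conversely, a shortest word accepted by all the automata has length less than
$n^k$. Choose the indices $j$ so that the counter goes up by one at each step,
append $\$$, and repeat forever.
\end{pf}

\subsection{The Construction}
Put
\[
m=n^2+k|\Sigma|+1,\qquad K=12k,\qquad M=K(2m+1),\qquad T=M^{k+2}.
\]
Number the vertices of each $G_i$, and also the labels, by integers from $1$ to
$m-1$. The {\em record\/} of an edge from $u$ to $v$ with label $\gamma$ is the
word
\[
F(u)\,F(m-u)\,F(\gamma)\,F(m-\gamma)\,F(v)\,F(m-v).
\]
Let $L_i$ be the list of the records of all edges of $G_i$.

The board consists of the following relays, each the predecessor of the next.
\begin{enumerate}
\item One relay with the empty program. We leave uncarved the chamber at the
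end of its lane-9 wire, so that on course it can make only one pass.
\item $k+3$ multipliers. The last one is the {\em source}.
\item The {\em verifier}, whose program is $L_1,\dots,L_k,L_1,\dots,L_k$. One
lap reads $K$ fields, that is, $M$ letters. They describe two steps in each
graph.
\item $k+2$ dividers. The last one has no showing half. Its final wire in
lane~8 forks: up to its return wire in lane~9, and down to a wire in lane~4
that leads to the entrance of the lock.
\end{enumerate}

Comparators are placed between the source and the verifier. Just before its
$h$-th list, $1\le h\le 2k$, the verifier inspects comparators for $W_{4,6k}$
and $W_{5,6k+1}$. If $h\notin\{k,2k\}$, it also inspects comparators for
$W_{2,8}$ and $W_{3,9}$.

The $K$ fields that the verifier reads between two consecutive inspections of a
comparator form a {\em window\/} of that comparator. The window begins with the
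$h$-th record of a lap. Suppose that this record describes the edge
$(u,\gamma,v)$. Let $\gamma'$ be the label in the next record, and let $u'$ be
the initial vertex in the next record of the same graph. By
Lemma~\ref{lem:compare}, the four words are subsequences of the window exactly
when, respectively,
\begin{equation}\label{eq:tests}
v\le u',\qquad m-v\le m-u',\qquad
\gamma\le\gamma',\qquad m-\gamma\le m-\gamma'.
\end{equation}
These conditions say that $v=u'$ and $\gamma=\gamma'$. Thus the comparators
test that the edges of each graph form a walk, and that all the walks carry the
same labels.

The robot starts on any free cell of the first relay. There are $2k+7$ relays,
$8k-4$ comparators and five blocks in the lock. By Lemma~\ref{lem:walls}, at
most $\ell_0=10k+8$ blocks are loose. The number of shafts is polynomial in
$n$, $k$ and $|\Sigma|$, and we space them as (D2) requires. So the board has
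polynomial length. It can be written out in logarithmic space, since a fixed
number of counters identifies each shaft.

\subsection{Correctness}
\begin{lemma}\label{lem:complete}
If there is an infinite common word, the robot can reach $t$.
\end{lemma}
\begin{pf}
Write the first $2T$ steps of the $k$ walks as records, step by step. This
gives a word $Z$ of length $MT$. We keep all runners on course, so
Lemma~\ref{lem:access} lets the robot make the pushes below.

The first relay makes its pass along line $a$, and all multipliers before the
source always choose line $a$. By Lemma~\ref{lem:count}, the source can make
$M^{k+3}=MT$ passes. Let these passes spell $Z$. The verifier reads one letter
in each pass, choosing the records that occur in $Z$.

The conditions~(\ref{eq:tests}) hold throughout $Z$. So, during each complete
window, a comparator can read its word at a rate of at most one letter per
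pass. The source waits on each post that is needed until the observation has
been made. The comparator is then ready for its next inspection. It is ready
for the first one because it starts on its first post, and after the last one
it need not move.

So the verifier completes $T=M^{k+2}$ laps. Let the passes of the verifier, and
those of each divider but the last, alternate between $a$ and $b$. By
Lemma~\ref{lem:count}, the last divider completes a lap. The robot pushes its
runner into the lock, and Lemma~\ref{lem:lock} applies.
\end{pf}

In the other direction, the danger is that the source makes extra passes, which
the comparators use and the verifier ignores. The multipliers and dividers make
such passes rare.

\begin{lemma}\label{lem:sound}
If the robot can reach $t$, there is a common word of length $2n^k$.
\end{lemma}
\begin{pf}
By Lemma~\ref{lem:lock}, some block is pushed into the lock. Consider the play
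up to the first such push.

{\em The verifier completes $T$ laps.}
The last divider has no observer, so it is sealed. By Lemma~\ref{lem:sealed},
the block that reaches the lock is its runner, which has stayed on course. So
this divider completes a lap while sound.

Now suppose that some divider is sound when it completes $\lambda$ laps. It is
the only observer of its predecessor, so by Lemma~\ref{lem:genuine} the
predecessor is sound at the last of these observations. By
Lemma~\ref{lem:count}, the predecessor has then completed at least $M\lambda$
laps. Applying this to the $k+2$ dividers in turn shows that the verifier is
sound when it completes $T$ laps.

{\em The source is sound during the first $T-1$ of them.}
Let $\tau$ be the time of the last observation in lap $T-1$ of the verifier.
Every comparator is inspected in lap $T$, and the verifier is its only
observer. By Lemma~\ref{lem:genuine}, the comparator is sound at that
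inspection, and hence at time $\tau$. So all observers of the source are sound
at $\tau$. By Lemma~\ref{lem:genuine} again, the source is sound at $\tau$.

{\em The source has begun at most $MT$ passes by time $\tau$.}
Suppose that a sound multiplier has begun $\lambda\ge1$ passes. By
Lemmas~\ref{lem:genuine} and~\ref{lem:count}, when it completed its
$\lambda$-th lap its predecessor was sound and had begun at least $\lambda/M$
passes. Apply this to the $k+3$ multipliers, starting from the source. The
first relay makes at most one pass while sound, so the source has begun at most
$M^{k+3}=MT$.

{\em There is a long stretch without extra passes.}
Up to time $\tau$, the verifier reads $M(T-1)$ letters. Neighboring letters
differ, so they are read in different passes. Hence at most $M$ passes are not
read by the verifier.

Put $g=n^k+2$. Since $M\ge n+2$, we have $(M+1)g\le(M+1)M^k<T$. So the first
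$T-1$ laps contain $M+1$ disjoint groups of $g$ consecutive laps. In one of
these groups, the verifier reads every pass from the one that gives the group's
first letter to the one that gives its last.

{\em That stretch describes common walks.}
Take a window that begins in one of the $g-2$ inner laps of this group. The
comparator reads its word between the two inspections that bound the window.
These inspections take place after the verifier reads the $b$ preceding the
window, and before it reads the $a$ following the window. Both of these letters
belong to the group. So the passes available to the comparator spell $b$, then
the window, then $a$.

Neighboring letters of the comparator's word differ, so that word is a
subsequence of these passes. It begins and ends with $c$, so it is a
subsequence of the window itself. Thus all the tests~(\ref{eq:tests}) succeed
for the records of the inner laps. These records describe equally labeled walks
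of length $2(g-2)=2n^k$ in $G_1,\dots,G_k$.
\end{pf}

By Lemmas~\ref{lem:walks}, \ref{lem:complete} and~\ref{lem:sound}, the robot
can reach $t$ exactly when some word is accepted by all $k$ automata. Additional
rows of walls change nothing. Together with the upper bounds of Section~2, this
gives our main result.

\begin{theorem}\label{thm:main}
For every fixed $H\ge35$, PushPush without fixed blocks is PSPACE-complete on
rectangular boards with $H$ rows. On the same boards it is XNL-complete when
parameterized by the number of loose blocks.
\end{theorem}

\begin{corollary}
Assume the Exponential Time Hypothesis. Then there is no computable $f$ such
that PushPush on $35$-row boards with $N$ cells and $\ell$ loose blocks can be
solved in time $f(\ell)N^{o(\ell)}$.
\end{corollary}
\begin{pf}
Under this hypothesis, $k$-Clique in graphs with $\nu$ vertices has no
$f(k)\nu^{o(k)}$-time algorithm~\cite{chkx06}. It reduces to the intersection
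of $k$ automata with $O(k\nu)$ states each. The $i$-th automaton reads a
sequence of $k$ vertices, remembers the $i$-th, and checks that it is adjacent
to all later ones. Our reduction then gives a board with $N=\nu^{O(1)}$ and
$\ell\le10k+8$.
\end{pf}

\section{Three Rows}
The runners above go around their tracks exponentially often. An elementary
count shows that nothing of the kind is possible on very narrow boards.

\begin{theorem}\label{thm:three}
On a board with at most three rows and $\beta$ blocks, every play has at most
$5\beta$ pushes. Hence PushPush on such boards is in NP.
\end{theorem}
\begin{pf}
A vertical push moves a block from the middle row to an outer row, which it can
never leave. So there are at most $\beta$ vertical pushes.

Count the horizontal contacts between two blocks, or between a block and a side
of the board. There are at most $2\beta$. A block pushed horizontally has no
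such contact before the push and at least one after it. A vertical push
destroys at most two contacts. So there are at most $4\beta$ horizontal pushes.
The list of pushes is a certificate that can be checked in polynomial time.
\end{pf}

\section{Summary}
Table~\ref{tab:results} compares the results on two-dimensional PushPush by the
quantities of Section~2. The boldface lines are proved here.

\begin{table}[htbp]
\centering
\begin{tabular}{|c|c|l|}
\hline
{\em Rows} & {\em Loose blocks} & {\em Complexity}\\ \hline\hline
unbounded & unbounded & NP-hard~\cite{ddo00}\\ \hline
unbounded & unbounded & PSPACE-complete~\cite{dhh04}\\ \hline\hline
{\bf 35} & {\bf unbounded} & {\bf PSPACE-complete}\\ \hline
{\bf 35} & {\bf parameter} & {\bf XNL-complete}\\ \hline
{\bf at most 3} & {\bf unbounded} & {\bf in NP}\\ \hline\hline
4 to 34 & unbounded & open\\ \hline
\end{tabular}
\caption{PushPush with one block pushed at a time and no fixed blocks.}
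\label{tab:results}
\end{table}

Two questions remain. If $\mathrm{NP}\ne\mathrm{PSPACE}$,
Theorems~\ref{thm:main} and~\ref{thm:three} place the least number of rows that
gives PSPACE-completeness between $4$ and $35$. What is it? And can the puzzle
on three rows be solved in polynomial time?

\end{document}
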